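# The sharp threshold for estimating a bulk principal component shared by two Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A background dataset that shares eigenvectors with a target dataset can reveal directions about which the target alone says almost nothing. We determine when this happens, and with what accuracy, for a direction inside the bulk of both spectra. Two Gaussian populations in dimension $p$, with bounded condition numbers and comparable sample sizes $n_1,n_2$, share $r\asymp p$ eigenvectors. The pairs of log-eigenvalues are drawn independently from a bounded planar density, and the unshared parts satisfy a separation condition. Consider a shared component at a continuity point where the density equals $f_0>0$, and suppose $\pi f_0r\log p/\sqrt{n_1n_2}\to\tau\in(0,\infty)$. When the eigenvalues are known, the minimax squared cosine between estimate and truth converges to
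$$(1-\tfrac32\tau)_+^{2/3}.$$
Recovery therefore has the sharp threshold $\sqrt{n_1n_2}=\frac{3\pi}{2}f_0r\log p$. The impossibility half covers all estimators. The limit is attained by a multiscale filter that uses $O(\log p)$ eigendecompositions. When the eigenvalues are unknown, the filter produces a list of $p^{1+o(1)}$ vectors that contains an equally accurate estimate.

## 1 Introduction

Related populations often vary along common directions, with variances that differ from one population to the next. This is the premise of common principal component analysis (Flury, 1984), and it is why a *background* dataset can help in the analysis of a *target* dataset. The basic question is how much help is possible.

Yoon, Kim, Jung and Ahn (2026) study this question when the shared directions may occupy any positions among finitely many spikes. They compute the gain from pooling two sample eigenspaces. Their spikes exceed the phase transition of Baik, Ben Arous and Péché (2005), so each dataset already sees every shared direction, and pooling changes the error by a constant factor.

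In this paper the shared directions fill the bulk of both spectra, and the background plays a different role. The target eigenvalues are points on a line with spacing of order $1/p$, too crowded to resolve. Pairing them with the background eigenvalues spreads them over a plane, with spacing of order $p^{-1/2}$. The gain thus comes from the *differences* between the two covariance matrices. For a single spike, the threshold and the limiting cosine are classical (Paul, 2007). We find their counterparts for a shared bulk direction, for Gaussian data under Assumptions 1–3 below. Our contributions are as follows.

First, we find the exact minimax accuracy with known eigenvalues. The sharp threshold involves the geometric mean of the sample sizes and has order $p\log p$. The squared cosine vanishes there with exponent $2/3$, whereas for a spike it vanishes linearly. With the target alone it tends to zero on both sides of the threshold.

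Second, we prove impossibility with an information inequality of arbitrarily high order. Rotation equivariance forces certain higher derivatives of an estimator's mean to be large, and their contributions sum to a binomial series that diverges at the threshold. The bound also holds, on average over nearby components, for estimators that return an unlabelled basis.

Third, we give an estimator that attains the bound. It removes unwanted directions one scale at a time, and we track the noise that each removal passes to the remaining scales.

Section 2 defines the model, Section 3 gives the results, and Section 4 discusses their scope. Proofs are in the Appendix.

#### Related work

*Common principal components.* Flury (1986) derived the asymptotic variances of common eigenvectors in fixed dimension, and Flury (1987) allowed partial sharing. Our $\tau$ is the limit of the total variance in Flury's formula. He and Kressner (2024) give perturbation guarantees for randomized joint diagonalization, and Vempala and Xiao (2015) use recursive spectral splitting to avoid small eigengaps. Neither identifies an optimal limiting risk. Finding approximate joint eigenvectors through a sum of squared matrices is the idea of the quadratic pseudospectrum (Cerjan, Loring and Vides, 2023).

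*Shared low-rank structure.* Sharp thresholds for finitely many correlated spikes are obtained by Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026). Optimal rates for shared subspaces appear in Agterberg (2026) and Song, Yang and Ma (2026). These works separate a low-rank signal from noise. Here one eigenvector must be separated from order $p$ others, at every scale.

*Information inequalities.* Wahl (2021) combines equivariance with a first-order information inequality for principal subspaces. We combine it with higher-order bounds of the kind introduced by Bhattacharyya (1946). Sohn and Wein (2025) use orthogonal expansions in a related way for low-degree estimation.

*Logarithmic effects in two dimensions.* De Tomasi and Khaymovich (2022) argued that spreading the eigenvalues of a noisy diagonal matrix over the complex plane localizes its eigenvectors; see also Cipolloni, Erdős and Henheik (2026). That work concerns the eigenvectors of one particular matrix, not the best estimator. Logarithmically weak noise and the exponent $2/3$ also occur for the planar stochastic Burgers equation (Cannizzaro, Gubinelli and Toninelli, 2024). Our analysis is a renormalization argument, and its use of two correlated inputs resembles kernel recursions for deep networks (Poole et al., 2016).

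#### Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean and Frobenius inner products are both written $\langle\cdot,\cdot\rangle$. For a tuple of matrices, inner products are summed and $\|\cdot\|$ is the largest operator norm. The orthogonal group is $\mathcal O(p)$, and $x_+=\max(x,0)$. Limits are taken as $p\to\infty$.

## 2 Covariance model with a partially shared bulk

### 2.1 Setup

For $k=1$ (target) and $k=2$ (background), we observe $n_k$ independent vectors from $\mathcal N(0,\Sigma_k)$. The two datasets are independent, with sample covariance matrices $S_1,S_2$. Put $n=\sqrt{n_1n_2}$. For a fixed $\kappa>1$, the ratio $n_1/n_2$ and all eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/\kappa,\kappa]$.

### 2.2 The shared-bulk model

We assume
$$\Sigma_k=Q\,\{\mathrm{diag}(\lambda_{1k},\dots,\lambda_{rk})\oplus\Omega_k\}\,Q^\top,\qquad Q=[q_1,\dots,q_p]\in\mathcal O(p).$$
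Thus $q_1,\dots,q_r$ are shared eigenvectors, with eigenvalue pairs $\lambda_j=(\lambda_{j1},\lambda_{j2})$. The distinct parts $\Omega_1,\Omega_2$ are deterministic and need not commute. They are absent if $r=p$. The aim is to estimate $q_1$.

**Assumption 1.** The pair $\lambda_1$ is fixed. The pairs $\log\lambda_2,\dots,\log\lambda_r$ are independent with a fixed bounded density $f$ on $\mathbb R^2$. The density is continuous at $\log\lambda_1$, and $f_0=f(\log\lambda_1)>0$.

**Assumption 2.** The distinct parts are separated from $\lambda_1$: $\sum_k(\Omega_k-\lambda_{1k}I)^2\succeq\kappa^{-1}I$.

**Assumption 3.** We have $r\asymp p$ and $\pi f_0\,r\log p/\sqrt{n_1n_2}\to\tau\in(0,\infty)$.

Assumption 1 places $q_1$ in both bulks. Assumption 2 prevents a distinct direction from imitating $q_1$ in both populations, and is needed only for attainability. Under Assumption 3, Flury's total variance satisfies
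$$\sum_{j=2}^r\Big\{\sum_k n_k\frac{(\lambda_{1k}-\lambda_{jk})^2}{\lambda_{1k}\lambda_{jk}}\Big\}^{-1}\to\tau$$
in probability, by Lemma 4. The logarithm appears because every octave of distances from $\lambda_1$ contributes equally.

## 3 Estimating a shared component

### 3.1 The limiting accuracy

Expectations are conditional on the eigenvalues. Define
$$\mathcal A_p=\sup_{\hat q}\ \inf_{Q\in\mathcal O(p)}\mathbb E_Q\langle\hat q,q_1\rangle^2,\qquad \omega(\tau)=(1-\tfrac32\tau)_+^{2/3}.$$
The supremum is over all unit-vector estimators, which may use every parameter except $Q$.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal A_p\to\omega(\tau)$ in probability. In particular, a nonvanishing cosine is attainable if and only if $\tau<2/3$.*

For small $\tau$, the loss $1-\omega(\tau)=\tau+\tau^2/4+\cdots$ agrees to first order with classical theory. Yet recovery fails completely when the classical variance is only $2/3$. Theorem 1 follows from Theorems 2(i) and 3(i).

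### 3.2 Limits for all estimators

Let $B=\{j\le r:|\log\lambda_j-\log\lambda_1|\le(\log p)^{-1/2}\}$.

**Theorem 2.** *Under Assumptions 1 and 3, the following hold uniformly over estimators.*

*(i) Every unit-vector estimator satisfies $\inf_Q\mathbb E_Q\langle\hat q,q_1\rangle^2\le\omega(\tau)+o_P(1)$.*

*(ii) Every estimated orthonormal basis $\hat q_1,\dots,\hat q_p$ satisfies*
$$\inf_Q\frac1{|B|}\sum_{j\in B}\mathbb E_Q\max_a\langle\hat q_a,q_j\rangle^2\le\omega(\tau)+o_P(1).$$

*(iii) If $\hat q$ uses only the target sample, then $\inf_Q\mathbb E_Q\langle\hat q,q_1\rangle^2=o_P(1)$.*

Part (ii) shows that the threshold is not caused by the need to label components.

### 3.3 Multiscale estimation

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1/16]$ and zero on $[1/8,\infty)$. Let $R_\ell=8^{-\ell}\sqrt n/\kappa^2$, and let $L$ be the last level with $R_L\ge(\log p)^{3/4}$. The inputs are a scale $\lambda_*\in(0,\infty)^2$ and centres $z_0,\dots,z_L\in\mathbb R^2$. Set $Y_k=\sqrt{n_k}S_k/\lambda_{*k}$ and $h_0=I$, and iterate
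$$H_\ell=R_\ell^{-2}\sum_{k}\{h_\ell(Y_k-z_{\ell k}I)h_\ell\}^2+I-h_\ell,\qquad h_{\ell+1}=\chi(H_\ell).\tag{1}$$
The estimate $\hat q$ is a unit eigenvector for the smallest eigenvalue of $H_L$. The matrix $h_\ell$ is a soft projection onto the directions still under consideration.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\tau<2/3$.*

*(i) There are inputs, depending on neither $Q$ nor the data, for which $\langle\hat q,q_1\rangle^2\to\omega(\tau)$ in probability, uniformly in $Q$.*

*(ii) These inputs can be chosen from an explicit family of size $p^{1+o(1)}$ that depends only on $p,n_1,n_2,\kappa$.*

Running (1) over the family in (ii) takes polynomial time and requires no knowledge of the eigenvalues or of $f$.

Here is an informal explanation of the formula. Removing a direction at planar offset $d$ costs a fraction $v/|d|^2$ of the squared cosine, where $v$ is the current noise variance. It also raises the noise variance by that fraction along $d$, and by twice that fraction across $d$. Averaging over angles gives the factor $3/2$. If $t$ is the accumulated classical variance, then $v'=\frac32v^2$ and $\omega'=-v\omega$, with $v(0)=\omega(0)=1$. The solution is $\omega=(1-\frac32t)^{2/3}$.

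## 4 Discussion

In this model a background sample of comparable size makes individual bulk eigenvectors estimable at sample sizes of order $p\log p$. Theorem 1 gives the exact threshold and accuracy.

The theorem concerns shared eigenvectors. A shared subspace with different bases in the two populations, which Yoon et al. (2026) allow, does not single out common directions and is not covered. With unknown eigenvalues we obtain a short list, but we do not reduce it to one orthonormal basis. The error terms decay slowly, and we make no claim about moderate dimensions. Non-Gaussian data and strongly unbalanced samples are not treated.

## Appendix: Proofs

### A.1 Useful lemmas

Define the positions $\mu_j=(\sqrt{n_k}(\lambda_{jk}/\lambda_{1k}-1))_{k=1,2}$ and the intensity $\nu=f_0r/n$. Then $\mu_1=0$, $\pi\nu\log p\to\tau$ and $n\asymp p\log p$.

**Lemma 4.** *Every subsequence of dimensions has a further subsequence along which, almost surely:*

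*(a) for large $p$, $\min_{j\ne1}|\mu_j|\ge(\log p)^{0.4}$, and $\#\{j:|\mu_j|\le R\}\le C\nu R^2$ for all $R\ge(\log p)^{0.7}$;*

*(b) for each compactly supported Riemann integrable $\varphi$, we have $(\nu R^2)^{-1}\sum_j\varphi(\mu_j/R)\to\int\varphi$, uniformly over $(\log p)^{0.7}\le R\le\sqrt n/\log p$.*

**Proof.** The minimum-distance bound fails with probability $O(\nu(\log p)^{0.8})=o(1)$. The number of points $\mu_j/R$ in a fixed square is binomial, apart from $\mu_1$, with mean $O(\nu R^2)$. In the range of (b), this mean is asymptotic to $\nu R^2$ times the area. Apply Chebyshev's inequality and sum over dyadic $R$, using $\sum_R(\nu R^2)^{-1}=o(1)$. A diagonal argument over dyadic squares and approximation by step functions complete the proof. ∎

We may therefore treat the eigenvalues as deterministic and satisfying (a) and (b).

**Lemma 5.** *Let $Z,Z'$ be independent standard Gaussian vectors, let $Z^\rho=\rho Z+\sqrt{1-\rho^2}Z'$, and let $F,F'$ be Lipschitz.*

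*(a) If $F$ is real and $K$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>Kt)\le2e^{-t^2/2}$.*

*(b) For real $F,F'$, $\ \mathrm{Cov}\{F(Z),F'(Z^\rho)\}=\int_0^\rho\mathbb E\langle\nabla F(Z),\nabla F'(Z^u)\rangle\,du$.*

*(c) If $F$ takes $m\times m$ matrix values, then $\mathbb E\|F-\mathbb EF\|\le C\sqrt m\,\mathbb E\|DF\|$, where $DF$ is normed as a map into the Frobenius norm.*

**Proof.** Parts (a) and (b) are Gaussian concentration and the covariance identity (Chatterjee, 2014). For (c), the inequality of Pisier (1986) gives $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(Z)Z'\|$. Given $Z$, each bilinear form of $DF(Z)Z'$ in unit vectors is centred Gaussian with standard deviation at most $\|DF(Z)\|$. A net argument finishes the proof. ∎

### A.2 Proof of Theorem 2

**Step 1: reduction to an equivariant statistic.** Bound the infimum by the average over $Q=O\oplus I$, with $O$ Haar distributed on $\mathcal O(r)$. Start from the tensor $\hat q^{\otimes2}$ of order $g=2$ in (i), and from $\sum_a\hat q_a^{\otimes4}$, of order $g=4$, in (ii). Restrict it to the first $r$ coordinates. Average over the last $p-r$ coordinates of the data, which are independent of the first $r$ and have a law free of $O$. Call the result $T^0$, and set $T(x)=\int(O^\top)^{\otimes g}T^0(Ox)\,dO$.

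The statistic $T$ is equivariant. By convexity,
$$\sum_{i_1,i_2}T_{i_1i_2}^2\le1\quad(g=2),\qquad \max_{i_1}\sum_{i_2,i_3,i_4}T_{i_1i_2i_3i_4}^2\le1\quad(g=4).\tag{2}$$
Regard $M=\mathbb ET$ as a smooth function of arbitrary $r\times r$ covariance matrices, in the coordinates $y_k=\sqrt{n_k}(\Sigma_k/\lambda_{1k}-I)$. We evaluate $M$ and its derivatives at $y=\mathrm{diag}(\mu_j)$. There, $M_{11}$ is the Haar-averaged squared cosine in (i). In (ii), $M_{jjjj}$ is the Haar average of $\mathbb E\sum_a\langle\hat q_a,q_j\rangle^4$.

**Step 2: a higher-order information inequality.** Fix an integer $J$. Let $\mathcal V$ be defined like $B$, with the radius increased by $C/\log p$. A *diagram* $\mathcal D$ is a simple graph on $\mathcal V$ with at most $J$ edges, together with $g$ labelled legs attached to vertices $i_1,\dots,i_g$.

Let $\partial_{ab}$ be the pair of derivatives in the symmetric entries $(a,b)$ of $y_1$ and $y_2$. Define
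$$c(\mathcal D)=\Big(\bigotimes_{ab\in\mathcal D}\partial_{ab}\Big)M_{i_1\dots i_g},$$
a tensor with one $\mathbb R^2$ slot per edge. We claim that
$$\mathcal N:=\sum_{\mathcal D}|c(\mathcal D)|^2\le(1+o(1))\sum_{i_1,\dots,i_g\in\mathcal V}\mathbb ET_{i_1\dots i_g}^2.\tag{3}$$

Each coordinate of $c(\mathcal D)$ is the $L^2$ inner product of $T_{i_1\dots i_g}$ with a derivative of the likelihood ratio. A Gaussian integral shows that the inner product of two likelihood ratios is
$$\prod_k\det(I-A_kA_k')^{-n_k/2}=\exp\Big\{\sum_k\frac{n_k}2\sum_{d\ge1}\frac{\mathrm{tr}(A_kA_k')^d}d\Big\},$$
where $A_{k,ab}=\lambda_{1k}\,\delta y_{k,ab}/\sqrt{n_k\lambda_{ak}\lambda_{bk}}$.

For off-diagonal perturbations in $\mathcal V$, the term $d=1$ is $\sum_k\sum_{a<b}(1+o(1))\delta y_{k,ab}\delta y'_{k,ab}$. The other terms have coefficients $O(1/n)$. In every monomial, each vertex has the same degree in $\delta y$ as in $\delta y'$. Hence the Gram matrix of the likelihood derivatives is block diagonal, with blocks of size bounded in terms of $J$, each equal to $I+o(1)$. Bessel's inequality gives (3).

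**Step 3: the equivariance identity.** Let $ab$ be an edge of $\mathcal D$ whose endpoints have no common neighbour. Then
$$(\mu_a-\mu_b)\cdot c(\mathcal D)=\sum c(\mathcal D_{b\to a})-\sum c(\mathcal D_{a\to b}).\tag{4}$$
The dot contracts the slot $ab$. A diagram $\mathcal D_{b\to a}$ is obtained by deleting $ab$ and moving one other edge-end or leg from $b$ to $a$. The sums run over all such moves.

To prove (4), take $\xi=e_ae_b^\top-e_be_a^\top$. By equivariance, the derivative of $M$ at $y$ in the direction $[\xi,y]$ equals the sum of the actions of $\xi$ on the indices of $M(y)$. Differentiate this identity along the remaining edges of $\mathcal D$. The diagonal part of $y$ gives $(\mu_b-\mu_a)\cdot\partial_{ab}$. Since $\xi e_b=e_a$ and $\xi e_a=-e_b$, the other terms are the stated moves.

**Step 4: growing diagrams.** For $1\le i\le J$, define the annulus
$$\mathcal U_i=\{a:\ n^{(i-1)/(2J)}\log p\le|\mu_a|\le n^{i/(2J)}/\log p\}.$$
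Lemma 4 gives
$$\sum_{a\in\mathcal U_i}\frac{\mu_a\mu_a^\top}{|\mu_a|^4}\to\frac\tau{2J}I_2,\qquad \frac{1+|\mathcal U_1|+\dots+|\mathcal U_{i-1}|}{\min_{a\in\mathcal U_i}|\mu_a|^2}\to0.\tag{5}$$
In (i), the set of *roots* is $\mathcal J=\{1\}$. In (ii), we translate the origin to each $\mu_j$, $j\in B$. The estimates in Lemma 4 are uniform over these origins. So (5) holds uniformly over a set of roots $\mathcal J\subset B$ with $|\mathcal J|\sim|B|\sim|\mathcal V|$, with probability tending to one.

Let $\mathcal S_0$ consist of the edgeless diagrams with all legs at one root. Form $\mathcal S_i$ by adding to $\mathcal S_{i-1}$ every diagram $\mathcal D^a$ obtained from some $\mathcal D\in\mathcal S_{i-1}$ by inserting one vertex $a\in\mathcal U_i$. There are two kinds of insertion:

- move a leg from its vertex $b$ to $a$, and add the edge $ba$;
- subdivide an edge $bb'$ by $a$.

These diagrams are trees, and different histories give different diagrams.

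Put $e=\mu_a/|\mu_a|$. For an edge $ab$ at the new vertex, (4) gives
$$e\cdot c(\mathcal D^a)=-\frac{c(\mathcal D)}{|\mu_a|}+\text{error},\qquad |\text{error}|\le\frac{|c(\mathcal D^a)|}{\log p}+\sum\frac{|c(\mathcal D^a_{b\to a})|}{|\mu_a|}.\tag{6}$$
The squared errors sum to $o(\mathcal N)$. Indeed, $\mathcal D^a_{b\to a}$ contains $a$, and for $g=4$ it also contains the root. It therefore determines $\mathcal D^a$ up to $O(1)$ choices and the choice of $b$, which the second limit in (5) absorbs.

Apart from these errors, a leg insertion contributes at least $|c(\mathcal D)|^2/|\mu_a|^2$. For a subdivision, (6) applies to both new slots. It determines the components $(e,e)$, $(e,e^\perp)$ and $(e^\perp,e)$. Their total squared norm is
$$\{|c(\mathcal D)|^2+|e^\perp\cdot c(\mathcal D)|^2\}/|\mu_a|^2,$$
with the contraction in slot $bb'$. Summing over $a$ by (5), each leg has weight $\tau/J$ and each edge has weight $\frac32\tau/J$.

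Let $\sigma_{i,m}$ be the sum of $|c(\mathcal D)|^2$ over the diagrams in $\mathcal S_i$ with $m$ edges. Using Cauchy–Schwarz for the errors, we obtain
$$\sigma_{i,m+1}\ge\sigma_{i-1,m+1}+\frac\tau J\Big(g+\frac32m\Big)\sigma_{i-1,m}-o(\mathcal N).$$
Consequently,
$$(1+o(1))\mathcal N\ge Z_J\sum_{j\in\mathcal J}M_{j\dots j}^2,\qquad Z_J=\sum_{m=0}^J\binom Jm\Big(\frac\tau J\Big)^m\prod_{l=0}^{m-1}\Big(g+\frac32l\Big).$$

**Step 5: conclusion.** As $J\to\infty$, $Z_J$ increases to $(1-\frac32\tau)^{-2g/3}$ if $\tau<2/3$, and to infinity otherwise. By (2) and (3), $\mathcal N\le(1+o(1))|\mathcal J|$. Letting $p\to\infty$ and then $J\to\infty$ gives
$$|\mathcal J|^{-1}\sum_{j\in\mathcal J}M_{j\dots j}^2\le\omega(\tau)^g+o(1).$$
This proves (i). Part (ii) follows from Jensen's inequality, because the Haar average of $\mathbb E\max_a\langle\hat q_a,q_j\rangle^2$ is at most $M_{jjjj}^{1/2}$.

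For (iii), apply Steps 1–3 with one dataset and one edge. They give $\sum_a(M_{aa}-M_{11})^2=O(1)$, where the sum is over $1\le|\mu_{a1}|\le2$. The number of such $a$ diverges in probability, while $\sum_aM_{aa}^2\le1$. Hence $M_{11}\to0$. ∎

### A.3 Proof of Theorem 3

By equivariance take $Q=I$, and allow any deterministic $\lambda_*\to\lambda_1$. Put
$$\gamma=2\pi\nu\log8,\quad t_\ell=\gamma\ell,\quad v_\ell(\rho)=\frac{\rho^2}{1-\frac32t_\ell\rho^2},\quad b_\ell=(1-\tfrac32t_\ell)^{-2\beta/3}.$$
The constant $\beta$ depends only on $\chi$ and is identified in Step 6. Note that $t_L\to\tau$. Also put
$$m_\ell=\nu R_\ell^2,\qquad\theta=A\sqrt\nu,\qquad s=\lceil\log\log p\rceil,$$
where the constant $A$ is chosen in Step 7. Other constants may depend on $A$ unless stated otherwise.

Let $N_0=\{1,\dots,p\}$, and let $N_\ell=\{j\le r:b_\ell|\mu_j|\le8R_\ell\}$ for $\ell\ge1$. Write $F_\ell=N_\ell\setminus N_{\ell+1}$ for the indices removed at level $\ell$, and $\mathcal R_\ell=N_\ell^2\setminus N_{\ell+1}^2$ for the matrix entries removed. For $\ell\le L$ we have $|N_\ell|\le Cm_\ell$, and $m_L\asymp(\log p)^{1/2}$.

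**Step 1: a recursion in decreasing dimension.** A *state* at level $\ell$ is a triple $T=(X_1,X_2,R_\ell h)$ of symmetric matrices indexed by $N_\ell$. Form $H$ from $(X,h)$ as in (1). With $N=N_{\ell+1}$ and $F=F_\ell$, define
$$P=\chi(H/2),\qquad x=(I-P_{FF})^{-1}P_{FN},\qquad V=\binom Ix(I+x^\top x)^{-1/2},$$
$$\Phi_\ell(T)=\big(V^\top X_1V,\ V^\top X_2V,\ R_{\ell+1}V^\top\chi(H)V\big).$$
If $H\succeq0$ and $u$ lies in the range of $\chi(H)$, then $Pu=u$. This gives $u_F=xu_N$, so $u$ lies in the range of the isometry $V$.

Start from $T_0=(Y_1,Y_2,R_0I)$ and set $U_\ell=V_0\cdots V_{\ell-1}$. By induction, whenever the inverses exist, the matrices in (1) are
$$h_\ell=U_\ell hU_\ell^\top,\qquad H_\ell=U_\ell HU_\ell^\top+I-U_\ell U_\ell^\top.\tag{7}$$
The index sets thus serve only to describe the algorithm in smaller coordinates.

**Step 2: deterministic properties of one step.** Call a diagonal state *admissible* if $(X-z_\ell)/R_\ell$ and $h$ are bounded, $H>1/2$ on $F_\ell$, and $H<1/32$ on $N_{\ell+2}$. At such a state $x=0$, and three properties hold.

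(P1) In an operator-norm ball of radius $cR_\ell$, the derivatives of $\Phi_\ell$ of order $d\le4$ are bounded by $CR_\ell^{1-d}$. This holds with all norms being operator norms, and also with one argument and the output in Frobenius norm. To see this, write $\chi(H)$ as a Fourier integral of $e^{itH}$ and apply Duhamel's formula. The remaining operations are products and convergent power series.

(P2) Entry $(j,l)$ of each Taylor coefficient is a sum over walks from $j$ to $l$. Each walk contributes a product of perturbation entries and a weight. The weight is a smooth function of the diagonal entries visited, and depends otherwise only on which indices lie in $F_\ell$. This follows from the same expansions. In particular, a weight can be computed after deleting all indices outside the walk.

(P3) The derivative $\mathcal L_\ell$ at the diagonal state acts entrywise. Its $X$-output is the restriction of $\delta X$ to $N_{\ell+1}^2$, and its $h$-output is supported on $\mathcal R_{\ell+1}$. Higher-order weights vanish on walks inside $N_{\ell+2}$. Indeed, small perturbations of that block leave $\chi(H)$ and $x$ unchanged.

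At level zero we allow the nondiagonal distinct block, on which $H\succ I/2$ by Assumption 2. There we use only (P1) and the description of $\mathcal L_0$, which remain valid.

Define a weighted Frobenius norm $\|\cdot\|_\ell$ as follows. Squared $X$-entries in $\mathcal R_\ell$ and $\mathcal R_{\ell+1}$ have weights $1/3$ and $2/3$. Squared entries of the third matrix in $\mathcal R_\ell$ have a small constant weight. All other weights equal one.

Let $\delta^o$ be $\delta$ with its $X$-entries on $N_{\ell+2}^2$ removed. By (P3),
$$\|\mathcal L_\ell\delta\|_{\ell+1}^2\le\|\delta\|_\ell^2-c\|\delta^o\|_F^2.$$
Within operator distance $\theta R_\ell$ of the admissible state, $D\Phi_\ell-\mathcal L_\ell$ is $O(\theta)$. Its compression to $N_{\ell+2}^2$ is $O(\theta^2)$. Therefore, for $\ell\ge1$,
$$\|D\Phi_\ell\delta\|_{\ell+1}^2\le(1+C\theta^2)\|\delta\|_\ell^2-c\|\delta^o\|_F^2+C\theta\|\delta^o\|_F\|\delta\|_F\le(1+C'\theta^2)\|\delta\|_\ell^2.\tag{8}$$

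**Step 3: truncation and the induction hypothesis.** Write $S_k=\Sigma_k^{1/2}Z_k^\top Z_k\Sigma_k^{1/2}/n_k$, with $Z=(Z_1,Z_2)$ standard Gaussian. Replace $Z_k$ by its Frobenius projection onto $\{\|Z_k\|\le2\sqrt{n_k}\}$.

Let $\bar T_0$ be the population value of $T_0$, and let $\bar T_\ell=\mathbb ET_\ell$ for $\ell\ge1$. Put $W_\ell=T_\ell-\bar T_\ell$. Let $\tilde W_\ell$ be its $\|\cdot\|_\ell$-projection onto the convex set $\{\|W\|\le\theta R_\ell\}$, and define
$$T_{\ell+1}=\Phi_\ell(\bar T_\ell+\tilde W_\ell).$$
Projections are contractions and $\theta^2L=O(1)$. So, as long as the means are admissible, (8) shows that all these maps and their compositions are $K$-Lipschitz, for a constant $K=K(A)$.

The construction commutes with sign changes of the shared coordinates, so $\bar T_\ell$ is diagonal for $\ell\ge1$. Write $X_\ell$ for the $X$-part of $T_\ell$, and $D_{\ell,j}\in\mathbb R^2$ for the $j$th diagonal entry of the $X$-part of $\bar T_\ell$. Choose recursively any deterministic centres with
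$$|z_\ell-D_{\ell,1}|\le R_\ell/\sqrt{\log p}.\tag{9}$$

We prove three statements by induction on $\ell\le L$.

(I1) $\mathbb P(\|W_\ell\|>\theta R_\ell/2)\le Ce^{-cm_\ell}$.

(I2) $|D_{\ell,j}-D_{\ell,1}-b_\ell\mu_j|\le\eta_\ell|\mu_j|$ for all shared indices $j\in N_\ell$.

(I3) If $\ell\ge s$, then for all $\rho\in[0,1]$ and all symmetric pairs $G,G'$ of unit Frobenius norm,
$$\big|\mathrm{Cov}\{\langle G,X_\ell(Z)\rangle,\langle G',X_\ell(Z^\rho)\rangle\}-2b_\ell^2v_\ell(\rho)\langle G,G'\rangle\big|\le\eta_\ell.$$

Here $\eta_\ell=C_1\bar\eta_\ell$ and $\bar\eta_\ell=\varepsilon_p+\nu\sum_{i<\ell}\eta_i$. The sequence $\varepsilon_p\to0$ dominates the $o(1)$ terms below, and $C_1$ is a large constant on which the implied constants below do not depend. Since $\nu L=O(1)$, Gronwall's inequality gives $\max_\ell\eta_\ell\to0$. Level zero follows from the standard bound $\|S_k-\Sigma_k\|\le C\sqrt{p/n_k}$, which holds with probability $1-Ce^{-cp}$.

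We record some consequences of the hypotheses. By (I1) and (P1), in operator norm,
$$\bar T_{\ell+1}=\Phi_\ell(\bar T_\ell)+O(\theta^2R_\ell),\qquad W_{\ell+1}=\mathcal L_\ell\tilde W_\ell+O(\theta^2R_\ell).\tag{10}$$
Here we used $\|\mathbb E\tilde W_\ell\|\le Cm_\ell e^{-cm_\ell}$. In particular, the matrix $h$ at level $\ell+1$ equals $I+O(\theta^2)$ on $N_{\ell+2}^2$. Together with (I2), (9) and $\min_{0\le h\le1}(h^4+1-h)>0.52$, this shows that the means are admissible.

For $\ell\ge s$, call the indices in $N_{\ell+s}$ *deep*. The mean $\bar T_\ell$ is within $O(\eta_\ell R_\ell)$ of the following *ideal state*. A deep index has position zero relative to $z_\ell$ and weight one. Any other index $a$ has position $d_a=b_\ell\mu_a$ and weight $h_a=\chi(|d_a|^2/R_{\ell-1}^2)$. By (P1), evaluating a Taylor coefficient at the ideal state causes an error $O(\eta_\ell)$ times its bound.

**Step 4: quadratic statistics.** Let $s\le\ell\le L-s$ and $a\in F_\ell\cup F_{\ell+1}$. Let $w_{a,k}$ be column $a$ of the $k$th matrix of $W_\ell(Z)$, restricted to deep rows. Define $w'_{a,k}$ in the same way from $Z^\rho$. For bounded deterministic $\varphi_a$,
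$$\Big\|\sum_a\varphi_aw_{a,k}w_{a,k'}'^{\top}-\delta_{kk'}b_\ell^2v_\ell(\rho)\Big(\sum_a\varphi_a\Big)I\Big\|\le C\eta_\ell m_\ell\tag{11}$$
with probability at least $1-C\exp(-cm_\ell^{3/5})$.

Indeed, (I3) bounds the bias of each bilinear form in unit vectors. By (I1), replacing $W$ with $\tilde W$ has a negligible effect. After that replacement, each form is $C\sqrt{m_\ell}$-Lipschitz. Apply Lemma 5(a) with deviation $m_\ell(\log p)^{-1/10}$, over a net of size $\exp(C64^{-s}m_\ell)$.

We need (11) for only finitely many piecewise continuous functions $\varphi_a$ of $d_a/R_\ell$. Call $(Z,Z^\rho)$ *typical* up to level $\ell_*$ if:

- neither input is truncated, and both satisfy $\|W_\ell\|\le\theta R_\ell/2$ for $\ell<\ell_*$;
- (11) holds for $s\le\ell\le\ell_*-s$, for the pair and for each input paired with itself;
- $\|Z_k^\top Z_k^\rho/n_k-\rho I\|=o(1)$.

For each $\rho$ this event has probability $1-o(1)$, with a bound uniform in $\rho$ and $\ell_*$.

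**Step 5: removing one direction.** Consider an ideal state with deep indices and one further index $a$, at position $d$ and initially of weight one. Perturb the $X$-entries $(a,j)$ by $w_j\in\mathbb R^2$, and put $\xi_j=d\cdot w_j/|d|^2$.

The first step gives $a$ its weight $h_a$. The divided-difference formula for $\chi(H)$ gives $\delta h_{aj}=(h_a-1)\xi_j$. The next step, with radius $R$, removes $a$. There, to first order,
$$H_{aa}=\frac{h_a^4|d|^2}{R^2}+1-h_a,\qquad\delta H_{aj}=\frac{h_a^3(d\cdot w_j+|d|^2\delta h_{aj})}{R^2}-\delta h_{aj}=H_{aa}\xi_j.$$
Hence, whatever the choice of $\chi$,
$$\delta x_{aj}=-\delta H_{aj}/H_{aa}=-\xi_j.\tag{12}$$
The quadratic term in the deep block after the two steps is $-\xi_jw_l-w_j\xi_l+d\,\xi_j\xi_l$. In components parallel and perpendicular to $d$, it equals
$$-|d|^{-1}\big(w_j^\parallel w_l^\parallel,\ \ w_j^\parallel w_l^\perp+w_j^\perp w_l^\parallel\big).\tag{13}$$
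By (P2) and (10), these formulas apply to the actual recursion. In particular, the deep columns of $x$ and of the fluctuation of $h$ are given by the linear expressions above, with operator-norm error $O(\eta_\ell\theta)$.

**Step 6: propagation of gradients.** Assume the hypotheses below level $\ell_*$, and take a typical pair. Let $G_\ell$ be the gradient of $\langle G,X_{\ell_*}\rangle$ with respect to $T_\ell$, evaluated at $Z$. Define $G_\ell'$ from $G'$ at $Z^\rho$. All these gradients are $O(1)$ in Frobenius norm, by (8).

By (P3), $G_\ell=O(\theta)$ on $\mathcal R_\ell$ for $\ell<\ell_*$. Also, the $h$-part of $G_{\ell+1}$ enters $\mathcal L_\ell^*G_{\ell+1}$ only through $\mathcal R_{\ell+1}$. Extending matrices by zero, we get
$$G_\ell=(G_{\ell+1}^X,0)+O(\theta).\tag{14}$$
So the first and last $s$ levels change the gradient by $O(s\theta)=o(1)$. For $s\le\ell\le\ell_*-s$, each of $G_\ell,G_{\ell+1},G_{\ell+2}$ is within $o(1)$ of $E=G^X_{\ell+s}$, which is supported on deep indices. Define $E'$ likewise.

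Let $\Gamma_\ell$ be the restriction of $G_\ell^X$ to $N_{\ell+1}^2=\mathcal R_{\ell+1}\cup N_{\ell+2}^2$. We treat the two parts separately.

*The part on $\mathcal R_{\ell+1}$.* Expand the two-step map $\Phi_{\ell+1}\circ\Phi_\ell$. Its linear term contributes nothing on these entries. By (10), the $h$-part of $W_\ell$ on $N_{\ell+1}^2$ is of second order, so the quadratic term is given by (13). Up to a total error $O(\eta_\ell\theta)$, this part of $\Gamma_\ell$ therefore consists of the columns
$$-|d_a|^{-1}\big(E^\parallel w_a^\parallel+E^\perp w_a^\perp,\ \ E^\perp w_a^\parallel\big),\qquad a\in F_{\ell+1},$$
and their transposes. The directions $\parallel$ and $\perp$ are taken relative to $d_a$. By (11), the contribution to $\langle\Gamma_\ell,\Gamma_\ell'\rangle$ is
$$2b_\ell^2v_\ell(\rho)\sum_a\frac{\langle E^\parallel,E'^\parallel\rangle+2\langle E^\perp,E'^\perp\rangle}{|d_a|^2}+O(\nu\eta_\ell).$$
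By Lemma 4(b), this equals $3\gamma v_\ell(\rho)\langle E,E'\rangle+O(\nu\eta_\ell)$.

*The part on $N_{\ell+2}^2$.* Write $D\Phi_\ell=\mathcal L_\ell+\mathcal Q_\ell+\mathcal C_\ell+O(\theta^3)$, where $\mathcal Q_\ell$ is linear and $\mathcal C_\ell$ is quadratic in $W_\ell$. The term $\mathcal L_\ell$ gives exactly $\Gamma_{\ell+1}$.

By (P3), $\mathcal Q_\ell^*$ reaches this block only from $\mathcal R_{\ell+1}$. On those entries, $G_{\ell+1}=\mathcal Q_{\ell+1}^*E+o(\theta)$. Thus the part equals $\Gamma_{\ell+1}+\Xi$, with $\|\Xi\|_F=O(\theta^2)$. For every symmetric pair $\Delta$ of unit norm supported on deep indices,
$$\langle\Xi,\Delta\rangle=\langle E,(\mathcal C_\ell+\mathcal Q_{\ell+1}\Pi\mathcal Q_\ell)\Delta\rangle+o(\theta^2),$$
where $\Pi$ denotes restriction to $\mathcal R_{\ell+1}$.

A contributing walk has three edges and deep endpoints, and one of its edges comes from $\Delta$. By (P3) it must visit some $a\in F_\ell\cup F_{\ell+1}$. Hence its other two edges go from a deep index to $a$ and back to a deep index. Pass to the ideal state, and express the noise through $w_a$ using (10) and Step 5. The deep block of the $k$th output is then the symmetric part of
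$$R_\ell^{-2}\sum_{k',k_1,k_2}\Delta_{k'}\sum_a\varphi_{kk'k_1k_2}(d_a/R_\ell)\,w_{a,k_1}w_{a,k_2}^\top,$$
up to $O(\nu\eta_\ell)$. The functions $\varphi$ depend only on $\chi$. They are piecewise smooth on $1/8\le|y|\le8$.

By (11) and Lemma 4(b), this output is $\nu v_\ell(1)\sum_{k'}\mathsf B_{kk'}\Delta_{k'}+O(\nu\eta_\ell)$, where $\mathsf B_{kk'}=\sum_{k_1}\int\varphi_{kk'k_1k_1}$. The recursion commutes with orthogonal transformations of the centred pair $(X_1,X_2)$. So $\mathsf B$ commutes with $\mathcal O(2)$ and is scalar. We define $\beta$ by $\mathsf B=(2\pi\log8)\beta I_2$. This definition involves only $\chi$.

Since $\Gamma'_{\ell+1}=E'+o(1)$, the two parts together give
$$\langle\Gamma_\ell,\Gamma_\ell'\rangle=\{1+2\beta\gamma v_\ell(1)+3\gamma v_\ell(\rho)\}\langle\Gamma_{\ell+1},\Gamma_{\ell+1}'\rangle+O(\nu\eta_\ell),$$
$$\langle\Gamma_\ell,\Delta\rangle=\{1+\beta\gamma v_\ell(1)\}\langle\Gamma_{\ell+1},\Delta\rangle+O(\nu\eta_\ell).$$
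Multiply over levels and evaluate the Riemann sums. For unit $\Delta$ supported on $N_{\ell_*}^2$, we obtain
$$\langle G_0,G_0'\rangle=\frac{b_{\ell_*}^2\langle G,G'\rangle}{(1-\frac32t_{\ell_*}\rho^2)^2}+O(\bar\eta_{\ell_*}),\qquad\langle G_0^X,\Delta\rangle=b_{\ell_*}\langle G,\Delta\rangle+O(\bar\eta_{\ell_*}).\tag{15}$$
On the typical event, these estimates hold simultaneously for all $G,G',\Delta$.

**Step 7: closing the induction.** Write $\ell=\ell_*$.

*Proof of (I3).* Let $\tilde\Sigma_k=\Sigma_k/\lambda_{*k}$. The gradient with respect to $Z_k$ is $2n_k^{-1/2}Z_k\tilde\Sigma_k^{1/2}G_{0,k}\tilde\Sigma_k^{1/2}$. By (14), $G_0$ is within $o(1)$ of a pair supported on $N_s^2$, where $\tilde\Sigma_k=I+o(1)$.

On the typical event for $(Z,Z^u)$, the two gradients therefore have inner product $4u\langle G_0,G_0'\rangle+o(1)$. Off that event it is at most $K^2$ in absolute value. Lemma 5(b) and (15) give (I3), because
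$$\int_0^\rho\frac{4u\,du}{(1-\frac32t_\ell u^2)^2}=2v_\ell(\rho).$$

*Proof of (I1).* Take $\rho=1$ in (15). For large $p$, on the typical event, it bounds $\|DX_i\|$ for all $i\le\ell$ by a constant independent of $A$. By (P3), $\mathcal L_{\ell-1}\mathcal L_{\ell-2}$ ignores the $h$-input. Hence $\|DT_\ell\|\le C\|DX_{\ell-2}\|+o(1)$, with $C$ independent of $A$. For $\ell=1$, use (P1) directly.

The atypical event adds only $K\cdot o(1)$ to $\mathbb E\|DT_\ell\|$. Lemma 5(c) thus gives $\mathbb E\|W_\ell\|\le C_2\sqrt{m_\ell}$, with $C_2$ independent of $A$. Choose $A\ge2C_2+2$, and large enough for level zero. Since $\theta R_\ell=A\sqrt{m_\ell}$, Lemma 5(a) proves (I1).

*Proof of (I2).* Fix $j\ne1$ in $N_\ell$. Let $i\le\ell$ be the last level with $|\mu_j|\le\theta^{3/2}R_i$, and let $i=0$ if there is none. By (10), the means $D_{\cdot,j}$ and $D_{\cdot,1}$ move by $O(\theta^{1/2}|\mu_j|)$ between levels $i$ and $\ell$. Also $\ell-i=O(s)$, so $b_i=b_\ell+o(1)$. It suffices to prove the bound at level $i$, and the case $i=0$ is immediate.

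Rescale coordinate $j$ of the observations so that its eigenvalue pair becomes $\lambda_1$. On the typical event, the resulting $Y'$ satisfies
$$Y'-Y=-\mu_je_je_j^\top+o(|\mu_j|)$$
in Frobenius norm. Along the segment from $Y$ to $Y'$, every state moves by $O(|\mu_j|)=o(\theta R_i)$. So no state below level $i$ is truncated, and (11) persists with a larger constant.

Integrate the second estimate in (15) along this segment. Use also that diagonal entries fluctuate by $O_P(1)=o_P(|\mu_j|)$, by Lemmas 5(a) and 4(a). With probability greater than $1/2$,
$$X_i(Y')_{jj}-X_i(Y')_{11}=D_{i,j}-D_{i,1}-b_i\mu_j+O(\bar\eta_\ell|\mu_j|).$$
The untruncated recursion commutes with the transposition of $1$ and $j$, and the law of $Y'$ is invariant under it. Hence the left side, computed without truncation and set to zero where undefined, has a symmetric law. The deterministic term on the right must then be $O(\bar\eta_\ell|\mu_j|)$. This completes the induction.

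**Step 8: the limiting cosine.** With probability $1-o(1)$ no truncation occurs, so (7) describes the estimator. At level $L$, (9), (10) and (I1) give $e_1^\top He_1=O(\theta^2)$.

Since $0\preceq h\preceq I$, any bottom unit eigenvector $u$ of $H$ satisfies
$$|(I-h)u|=O(\theta),\qquad|h(X_k-z_{Lk}I)hu|=O(\theta R_L).$$
Replacing the state by its diagonal mean gives
$$\sum_j\min\{1,|D_{L,j}-z_L|^2/R_L^2\}\,u_j^2=O(\theta^2).$$
For $j\ne1$, (I2) and Lemma 4(a) give $|D_{L,j}-z_L|\ge c(\log p)^{0.4}$, whereas $\theta R_L\asymp(\log p)^{1/4}$. Hence $\hat q=\pm U_Le_1+o_P(1)$.

Set $u_L=e_1$ and $u_\ell=V_\ell u_{\ell+1}$. Then $u_\ell=u_{\ell+1}+O(\theta)$, so the first and last $s$ levels are negligible. At the other levels, $u_{\ell+1}$ is within $o(1)$ of a vector supported on deep indices. By (11) and (12), the deep block of $x^\top x$ is $\gamma v_\ell(1)I+o(\nu)$. Therefore
$$e_1^\top u_\ell=e_1^\top(I+x^\top x)^{-1/2}u_{\ell+1}=\{1-\tfrac12\gamma v_\ell(1)\}e_1^\top u_{\ell+1}+o(\nu).$$
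Multiplying over levels gives, in probability,
$$\langle\hat q,q_1\rangle^2\to\exp\Big\{-\int_0^\tau\frac{dt}{1-\frac32t}\Big\}=(1-\tfrac32\tau)^{2/3}.$$
This proves (i).

**Step 9: the family of inputs.** Take $\lambda_*$ from a grid of mesh $1/\log p$ in $[1/\kappa,\kappa]^2$. Choose an integer $s'$ with $8^{s'}\asymp(\log p)^{1/5}$. At each level $\ell$ divisible by $s'$, round $D_{\ell,1}$ to the square lattice of mesh $R_\ell(\log p)^{-3/4}$. Keep this centre for $s'$ levels.

By (10), the mean subsequently moves by only $O(R_\ell/\log p)$, so (9) holds. For large $p$, each new centre lies within two old mesh lengths of the previous one.

Let the family consist of all lattice sequences with this property and with $|z_0|\le\sqrt n\log p$. The scale and the first centre have $(\log p)^{O(1)}$ possibilities. Each update has at most $C64^{s'}$. The family therefore has size at most
$$(\log p)^{O(1)}\,64^L\,C^{L/s'}=p^{1+o(1)}.$$
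This proves (ii). ∎
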